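# Non-Hermitean De-Localization: How the Localization Length Diverges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brézin and Zee conjectured that the localization length of the Hatano–Nelson chain diverges with exponent one where a wing of real eigenvalues meets the complex spectrum. For two way hopping we prove this for every bounded non-degenerate distribution of independent site energies and almost every non-hermiticity. Neither "two way" nor "almost" can be dropped. In the one way limit, suitable distributions produce any exponent between 0 and 1, for almost every hopping strength in an interval. In the two way sign model at strong disorder, for a dense $G_\delta$ set of non-hermiticities in an interval, the localization length is bounded by no power law and the spectral curve has infinitely many contours.

## 1. Introduction

Hatano and Nelson [1] described the de-pinning of vortex lines by the Hamiltonian

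$$(H\psi)_n=e^{h}\psi_{n+1}+e^{-h}\psi_{n-1}+w_n\psi_n \tag{1}$$

on a long ring. The real site energies $w_n$ are independent, with a common distribution $P$. We always assume that $P$ has bounded support and is not concentrated at one point. The spectrum is made of complex arcs and real "wings".

Brézin and Zee [2], whose paper we call BZ, computed the localization length $L(E)$ on the wings for a single impurity in the one way limit. They conjectured that in general

$$L(E)\sim\frac1{\log (E/E_c)} \tag{2}$$

as $E$ approaches the point $E_c$ where the right wing is attached. Thus $L(E)$ should diverge like a constant times $(E-E_c)^{-1}$. We ask how far their computation can be extended.

We first recall the description of the spectrum. Let $\tilde H$ be the hermitean operator on $\ell^2(\mathbb Z)$ obtained by putting $h=0$ in (1). Its density of states $\mu$ is defined by $\int f\,d\mu=\langle f(\tilde H)_{00}\rangle$, where brackets denote the average over the $w_n$. It has no atoms, and its support is $\Sigma=\operatorname{supp}P+[-2,2]$. By the Thouless formula, the Lyapunov exponent is

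$$\kappa(z)=\int\log|z-E|\,d\mu(E). \tag{3}$$

This function is continuous in the whole plane [3, 4]. As the ring grows, the complex eigenvalues of $H$ fill the curve $\kappa(z)=h$, and the wings fill the part of $\Sigma$ where $\kappa>h$ [5, 6, 7]. The substitution $\psi_n=e^{-hn}\tilde\psi_n$ turns the decay rate $\kappa(E)$ of an eigenfunction of $\tilde H$ into the two rates $\kappa(E)\pm h$. The smaller one defines

$$L(E)=\frac1{\kappa(E)-h}. \tag{4}$$

In the one way limit the term $e^{-h}\psi_{n-1}$ is deleted from (1). Then (3) and (4) hold with $\mu=P$ [8]. We keep the amplitude $e^h$, with $h$ any real number. In BZ it is scaled to one, so that varying $h$ amounts to varying the strength of their disorder. All our statements concern the infinite volume quantity (4).

We call a real $E_c$ an *edge* if $\kappa(E_c)=h$ and $\kappa>h$ on an open interval with endpoint $E_c$. For $h\ge\min\kappa$, the edge considered in BZ is

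$$E_c(h)=\max\{E\in\mathbb R:\kappa(E)\le h\}.$$

Feinberg and Zee [8] concluded from (4) that (2) is generic in the one way limit. This presupposes that $\kappa-h$ has a simple zero. When $\kappa$ is smooth, Sard's theorem makes the zeros simple for almost every $h$. For two way hopping, smoothness is known when $P$ has a Hölder continuous distribution function [9, 10].

For general $P$ one has Hölder continuity of $\kappa$ [4], which says nothing about simple zeros. The difficulty is already present for the sign distribution of BZ,

$$P=\tfrac12(\delta_r+\delta_{-r}). \tag{5}$$

For large $r$ its density of states is purely singular [11, 12], and we will see that $\kappa$ is then monotone on no subinterval of $\Sigma$.

We prove three statements.

**(A)** *Let the hopping be two way, and let $P$ have bounded support and not be a point mass. For Lebesgue almost every $h$, the function $\kappa$ has a finite non-zero derivative along the real axis at every edge $E_c$. Hence, on the side where $\kappa>h$,*

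$$L(E)=\frac{1+o(1)}{|\kappa'(E_c)|\,|E-E_c|}\qquad(E\to E_c). \tag{6}$$

**(B)** *Let the hopping be one way, and let $0<\nu<1$. There is an even $P$ of bounded support, with $\kappa$ continuous and $h_-=\min\kappa<h_+=\max_{\operatorname{supp}P}\kappa$, such that (6) fails at $E_c=E_c(h)$ for every $h\in(h_-,h_+)$. For almost every such $h$,*

$$L(E)=(E-E_c)^{-\nu+o(1)}\qquad(E\downarrow E_c,\ E\in\operatorname{supp}P). \tag{7}$$

**(C)** *Let the hopping be two way, and let $P$ be (5) with $r$ sufficiently large. Then $\min\kappa<\kappa(r+2)$. Given any continuous function $\Theta$ on $(0,\infty)$, there is a dense $G_\delta$ set of $h$ between these two numbers for which the following hold at $E_c=E_c(h)$:*

- *$L(E)>\Theta(E-E_c)$ along a sequence $E\downarrow E_c$ in $\Sigma$;*
- *infinitely many disjoint contours of the curve $\kappa(z)=h$ accumulate at $E_c$.*

An upper bound on $L$ is elementary whenever $\kappa$ is continuous. The monotone function $E_c(h)$ has a finite derivative at almost every $h$, and $E\le E_c(\kappa(E))$. For such $h$ we get $L(E)\le C/(E-E_c)$ as $E\downarrow E_c(h)$. So (B) has no analogue with $\nu>1$, and the substance of (A) is the lower bound on $L$.

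The last part of (C) settles, for independent site energies, a point left open by Goldsheid and Khoruzhenko [5], who saw no reason for the number of contours to be finite. That question is taken up in [13] for strictly ergodic potentials, a class which excludes independent ones.

Sections 2 and 3 prove (A). Sections 4 and 5 prove (B) and (C).

## 2. Two Way Hopping and the Density of States at Small Scales

Write $z=x+iy$ with $y>0$, and put

$$p(z)=\int\frac{y^2}{|z-E|^2}\,d\mu(E).$$

Call $E_*$ *regular* if $E_*-w_*=2\cos\pi\theta$ for some $w_*\in\operatorname{supp}P$ and some irrational $\theta$. Countably many intervals $w_*+(-2,2)$ cover all but finitely many points of $\Sigma$. Hence only countably many points of $\Sigma$ are not regular.

In this section we show that $\mu$, even if it is singular, cannot have holes at small scales near a regular energy. The precise statement is as follows.

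*Let $E_*$ be regular, $I$ a non-empty bounded open interval, and $\varepsilon>0$. There is a constant $C'$ such that, for all $z$ close enough to $E_*$,*

$$\mu([x-y,x+y])\le C'\mu(x+yI)+\varepsilon\,p(z). \tag{8}$$

Below, the positive constants $c,C$ depend only on $P$ and $E_*$, and may change from line to line. Primed constants may depend on further fixed parameters, but never on $z$. The *past* means the $w_n$ with $n\le0$, and the *future* means the others.

### Transfer matrices

Let $T_n=\begin{pmatrix}z-w_n&-1\\1&0\end{pmatrix}$. There are $s,y_0\in(0,1)$ such that

$$\big\langle|T_n\cdots T_1\xi|^{-2s}\big\rangle\le Ce^{-cn} \tag{9}$$

for all unit $\xi\in\mathbb C^2$, whenever $|x-E_*|\le y_0$ and $y\le y_0$. For real energies this is standard [11]. We check the complex version.

At $z=E_*$, Furstenberg's theorem gives $n^{-1}\langle\log|T_n\cdots T_1\xi|\rangle\to\kappa(E_*)>0$, uniformly over real unit vectors [3]. The real or the imaginary part of a complex unit vector has length at least $2^{-1/2}$. So for some $n_0$ we have $\langle\log|T_{n_0}\cdots T_1\xi|\rangle\ge2$ for all complex unit $\xi$. The average stays above 1 for $z$ near $E_*$. Since the logarithm is bounded, $\langle|T_{n_0}\cdots T_1\xi|^{-2s}\rangle\le1-s$ for small $s$. Iteration gives (9).

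Let $u$ and $v$ be the solutions of $\tilde H\psi=z\psi$ that are square summable at $-\infty$ and $+\infty$ respectively, with $u_{n+1}v_n-u_nv_{n+1}=1$. The Green's function $G=(z-\tilde H)^{-1}$ is symmetric, and $G_{kl}=u_kv_l$ for $k\le l$. The equation gives

$$\operatorname{Im}(u_{n+1}\bar u_n)=y\sum_{k\le n}|u_k|^2,\qquad \operatorname{Im}(v_{n+1}\bar v_n)=-y\sum_{k>n}|v_k|^2. \tag{10}$$

Put $U_n=(u_{n+1},u_n)$ and $V_n=(v_{n+1},v_n)$, so that $|U_n||V_n|\ge1$. The direction of $U_n$ depends only on the $w_k$ with $k\le n$. The direction of $V_n$ depends only on those with $k>n$.

Write $V_n=d_nU_n+V_n^\perp$ with $V_n^\perp$ orthogonal to $U_n$. The normalization gives $|V_n^\perp|=1/|U_n|$. Applying $T_{n+1}$, we find $|d_{n+1}-d_n|\le C|U_n|^{-2}$. Also $|d_n|\le|V_n|^2\to0$. Therefore

$$|V_l|\le C|U_l|\sum_{n\ge l}|U_n|^{-2}. \tag{11}$$

In particular,

$$(|U_0||V_l|)^s\le C\Big(\frac{|U_0|}{|U_l|}\Big)^{s}\sum_{n\ge l}\Big(\frac{|U_l|}{|U_n|}\Big)^{2s}.$$

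By (9), used twice, the average of this over the future is at most $Ce^{-cl}$. Markov's inequality and a sum over $l$ give constants $K\ge1/y_0$ and $c_0>0$ such that

$$\Pr\big(|U_0||V_l|\le Ke^{-c_0l}\text{ for all }l\ge0\ \big|\ \text{past}\big)\ge\tfrac34. \tag{12}$$

### Counting states

Given $K'$, let $S$ be the random set of sites $n$ such that $|G_{nm}|\le K'e^{-c_0(m-n)}$ for all $m\ge n$. Let $f$ vanish outside an interval $\Delta$ and satisfy $0\le f(E)\le y/|z-E|^2$. We claim that

$$\big\langle 1_S(0)\,f(\tilde H)_{00}\big\rangle\le CK'\mu(\Delta). \tag{13}$$

Since $G$ is symmetric, Schur's test gives $\|1_SG1_S\|\le CK'$. As $0\le f(\tilde H)\le-\operatorname{Im}G$, the same bound holds for $1_Sf(\tilde H)1_S$. It therefore holds for $Y=f(\tilde H)^{1/2}1_Sf(\tilde H)^{1/2}$, which has the same norm. Thus $Y\le CK'1_\Delta(\tilde H)$. Finally, by translation invariance,

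$$\langle Y_{00}\rangle=\sum_n\big\langle1_S(n)\,|(f(\tilde H)^{1/2})_{0n}|^2\big\rangle$$

equals the left side of (13). This proves the claim.

We will compare the two sides of (8) through the stationary sequence

$$A_n=\frac{yR_n}{|U_n|^2},\qquad R_n=\sum_{k\le n}|U_k|^2 .$$

Informally, $A_n$ is of order one when changing the impurities just beyond $n$ can move an eigenvalue near $x$ by a distance of order $y$. The variable $A_0$ depends only on the past. By (10),

$$A_0=\frac{2\operatorname{Im}(u_1\bar u_0)+y|u_1|^2}{|U_0|^2}\le2. \tag{14}$$

### The fourth moment

We first show that

$$\mu([x-y,x+y])\le C\langle A_0^4\rangle. \tag{15}$$

The left side is at most $4y^4\langle(G^*GG^*G)_{00}\rangle$. Expand the product, and use (11) in the form

$$|G_{kl}|\le C|U_k||U_l|\sum_{n\ge\max(k,l)}|U_n|^{-2}.$$

We obtain the bound

$$Cy^4\sum\Big\langle\prod_{a=1}^4\frac{|U_{k_a}|^2}{|U_{n_a}|^2}\Big\rangle .$$

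Here the index $a$ is cyclic, and the sum is over $k_a\le\min(n_{a-1},n_a)$ with $k_1=0$. Each average is unchanged when all eight indices are shifted together. We may therefore replace the condition $k_1=0$ by $\min_a n_a=0$.

Let $0\le l\le m\le n$ be the $n_a$ in increasing order. Summing the numerator over the $k_a$ gives $\prod_aR_{\min(n_{a-1},n_a)}\le R_0^2R_lR_m$. So the left side of (15) is at most

$$C\sum_{0\le l\le m\le n}\langle A_0A_lA_mB_n\rangle,\qquad B_n=A_0\frac{|U_0|^2}{|U_n|^2}\le A_n .$$

Choose $c_1>0$ small. By (9), the event $\mathcal E=\{|U_n|<e^{c_1n}|U_0|\}$ has probability at most $Ce^{-cn}$ given the past. Off $\mathcal E$ we use $B_n\le e^{-2c_1n}A_0$, and on $\mathcal E$ we use $B_n\le A_n$. Hölder's inequality gives

$$\langle A_0A_lA_mB_n\rangle\le e^{-2c_1n}\langle A_0^4\rangle+\langle A_0^41_{\mathcal E}\rangle^{1/4}\langle A_0^4\rangle^{3/4}\le Ce^{-cn}\langle A_0^4\rangle .$$

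Summation proves (15).

### Small values of $A_0$

Next we show that

$$\Pr(A_0\ge\tau)\le C\tau^{-3}p(z)\qquad(0<\tau\le1). \tag{16}$$

For $\tau<2y$ this follows from $p(z)\ge cy^2$. Suppose that $\tau\ge2y$ and $A_0\ge\tau$. By (10) and (14),

$$-\operatorname{Im}(G_{00}+G_{11})=y\sum_k\big(|G_{k0}|^2+|G_{k1}|^2\big)\ge y\sum_{k\le0}|u_k|^2\,|V_0|^2\ge\frac{A_0-y}2\ge\frac\tau4 .$$

Put $y_1=32Ky/\tau$. Given the past, with probability at least $1/2$ both of the following hold: the sites 0 and 1 belong to $S$, with $K'=K$; and $|G_{nn}(x+iy_1)|\le K$ for $n=0,1$. This is (12) applied at $z$ and at $x+iy_1$. If $y_1>y_0$, the second condition is automatic.

Split $y/|z-E|^2$ into its part $f$ on $\Delta=(x-y_1,x+y_1)$ and a remainder. The remainder is at most $2y/|x+iy_1-E|^2$. On the event just described, it contributes at most $4Ky/y_1=\tau/8$ to $-\operatorname{Im}(G_{00}+G_{11})$. Hence $f(\tilde H)_{00}+f(\tilde H)_{11}\ge\tau/8$ on that event. By (13),

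$$\tau\Pr(A_0\ge\tau)\le C\mu(\Delta)\le C(1+y_1^2/y^2)\,p(z),$$

which is (16).

### Large values of $A_0$

Finally, fix $\eta\in(0,1)$. We show that for $z$ close enough to $E_*$,

$$\Pr(A_0\ge\eta)\le C'\mu(x+yI). \tag{17}$$

This is the only place where we use that $E_*$ is regular.

The functions

$$F(\zeta)=\frac{u_1}{u_0}(x+y\zeta),\qquad \hat F(\zeta)=-\frac{v_1}{v_0}(x+y\zeta)$$

are Herglotz, that is, analytic maps of the upper half plane into itself. The first depends on the past and the second on the future. Moreover $G_{00}(x+y\zeta)=1/(F+\hat F)(\zeta)$.

For a Herglotz function $F$, let $\sigma_F$ be the measure in the Herglotz representation of $-1/F$. Fix a continuous $\beta\not\equiv0$, compactly supported in $I$, with $0\le\beta(t)\le1/(1+t^2)$. Put $f(E)=y^{-1}\beta((E-x)/y)$. Then $f$ is admissible in (13) with $\Delta=x+yI$, and

$$f(\tilde H)_{00}=\int\beta\,d\sigma_{F+\hat F}. \tag{18}$$

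Suppose that $A_0\ge\eta$ and $y\le\eta/2$. By (14),

$$\operatorname{Im}F(i)\ge\tfrac\eta4\big(1+|F(i)|^2\big).$$

The Herglotz functions with this property form a family $\mathcal K$ that is compact under locally uniform convergence.

The identity $\int\operatorname{Im}\frac{-1}{F+\alpha}\,d\alpha=\pi$ shows that $\int\sigma_{F+\alpha}\,d\alpha$ is Lebesgue measure. This is the spectral averaging of [14]. So each $F\in\mathcal K$ admits a real $\alpha$ with $\int\beta\,d\sigma_{F+\alpha}>0$.

The integral $\int\beta\,d\sigma_F$ is continuous in $F$. Also, by the Schwarz–Pick lemma, $\hat F(i)\to\alpha$ forces $\hat F\to\alpha$ locally uniformly. Compactness therefore gives numbers $\delta,c'>0$ and a measurable choice $\alpha(F)$, taking finitely many values, such that

$$F\in\mathcal K,\quad|\hat F(i)-\alpha(F)|<\delta\quad\Longrightarrow\quad\int\beta\,d\sigma_{F+\hat F}\ge c'. \tag{19}$$

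It remains to arrange the future. We claim that for each real $\alpha$ there are $K'',c''>0$ such that, for $z$ near $E_*$,

$$\Pr\big(|\hat F(i)-\alpha|<\delta,\ \ |v_m|\le K''e^{-c_0m}|v_0|\text{ for all }m\ge0\big)\ge c''. \tag{20}$$

Let $\mathcal D_j$ be the event that $|V_{j+l}|\le Ke^{-c_0l}|V_j|$ for all $l\ge0$. It depends only on the $w_n$ with $n>j$. By (12) and $|U_j||V_j|\ge1$, its probability is at least $3/4$. On $\mathcal D_j$, (10) puts the direction of $V_j$ within $O(y)$ of the circle of real directions.

Let $T_*$ be the transfer matrix with $z=E_*$ and $w=w_*$. It acts on that circle as a conjugate of an irrational rotation. Let $O$ be the open set of complex directions $(\xi_1,\xi_0)$ with $|\xi_1/\xi_0+\alpha|<\delta/2$. Finitely many sets $T_*^jO$, $1\le j\le j_0$, cover a neighborhood of the circle. By stationarity, for each $z$ with $y$ small there is a $j\le j_0$ with

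$$\Pr(\mathcal D_j,\ V_j\in T_*^jO)\ge\frac3{4j_0}.$$

Independently, require $w_1,\dots,w_j$ to lie in a fixed small neighborhood of $w_*$. This has probability bounded below. For $z$ near $E_*$, the vector $V_0=(T_j\cdots T_1)^{-1}V_j$ then satisfies $|v_1/v_0+\alpha|<\delta$. In particular $|V_0|\le C'|v_0|$. Since $j\le j_0$, the decay required in (20) follows from $\mathcal D_j$. This proves (20).

Now condition on a past with $A_0\ge\eta$, and apply (20) with $\alpha=\alpha(F)$. On the event in (20) we have $f(\tilde H)_{00}\ge c'$, by (18) and (19). We also have $|G_{00}|\le1/\operatorname{Im}F(i)\le4/\eta$ and $G_{0m}=G_{00}v_m/v_0$ for $m\ge0$. So $0\in S$ for a suitable fixed $K'$. Inequality (13) now gives (17).

To finish, combine (14), (15) and (16):

$$\mu([x-y,x+y])\le C\Pr(A_0\ge\eta)+C\int_0^\eta\tau^3\Pr(A_0\ge\tau)\,d\tau\le C\Pr(A_0\ge\eta)+C\eta\,p(z).$$

The constant $C$ does not depend on $\eta$. Choosing $C\eta\le\varepsilon$ and using (17), we obtain (8).

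## 3. Bounds on the Localization Length

In the upper half plane put

$$\varphi(z)=\int\log(z-E)\,d\mu(E),\qquad g=\varphi' .$$

The function $\varphi$ is continuous up to the real axis. Its real part is $\kappa$, and on the axis its imaginary part is $\pi\mu((x,\infty))$. We have

$$p=-y\operatorname{Im}g,\qquad|g'|\le\frac p{y^2},\qquad D(z):=\kappa(z)-\kappa(x)=\int_0^yp(x+it)\,\frac{dt}t\ge0. \tag{21}$$

The function $p$ increases with $y$. It changes by a bounded factor when $z$ moves horizontally by at most $y$.

### Magnifying the density of states

Fix a regular $E_*$. Let $\lambda_z$ be the image of the probability measure $y^2|z-E|^{-2}d\mu(E)/p(z)$ under the map $t=(E-x)/y$. We regard it as a measure on the circle $\mathbb R\cup\{\infty\}$. For $\operatorname{Im}\zeta>0$,

$$\frac{p(x+y\zeta)}{p(z)}=(\operatorname{Im}\zeta)^2\int\frac{1+t^2}{|\zeta-t|^2}\,d\lambda_z,\qquad\frac{y^2g'(x+y\zeta)}{p(z)}=-\int\frac{1+t^2}{(\zeta-t)^2}\,d\lambda_z . \tag{22}$$

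Both integrands are continuous on the circle. Inequality (8) has the following consequence.

*If $z_j\to E_*$, and $\lambda_{z_j}$ converges weakly to a measure $\lambda$ that vanishes on a non-empty open interval, then $\lambda=\delta_\infty$.*

Indeed, choose $I$ with closure inside that interval. Then $\mu(x_j+y_jI)/p(z_j)\to0$. For $R\ge1$, apply (8) at $x_j+iRy_j$ with the interval $I/R$. Since $p(x_j+iRy_j)\le R^2p(z_j)$, we get $\lambda((-R,R))\le\varepsilon R^2$ for every $\varepsilon>0$.

We use this twice. First, by (22), the ratio $p(x+iy/2)/p(z)$ is the integral of $(1+t^2)/(1+4t^2)$ against $\lambda_z$. If it tended to 1 along a sequence $z_j\to E_*$, then $\lambda_{z_j}$ would tend to $\delta_0$, which is excluded. So near $E_*$ the ratio is bounded by a constant smaller than 1. Summing over dyadic scales in (21), we obtain

$$D(z)\le C_0\,p(z)\qquad\text{for }z\text{ near }E_*. \tag{23}$$

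Second, put $\Lambda=2C_0+2$. We claim that there is an open interval $J\ni E_*$ such that, for $a<b$ in $J$ and $\ell=b-a$,

$$\kappa(a)=\kappa(b)\le\kappa(a+\Lambda\ell)\quad\Longrightarrow\quad p(a+i\ell)\le C\mu((a,b)). \tag{24}$$

If not, there are intervals $(a_j,b_j)$ shrinking to $E_*$ which satisfy the hypothesis and have $\mu((a_j,b_j))/p(z_j)\to0$, where $z_j=a_j+i\ell_j$. Every limit of $\lambda_{z_j}$ vanishes on $(0,1)$, so $\lambda_{z_j}\to\delta_\infty$.

Put $k_j(t)=\kappa(z_j+\ell_jt)/p(z_j)$. By (22), $k_j''(t)\to-1$ and $p(z_j+\ell_jt)/p(z_j)\to1$, locally uniformly in real $t$. The first limit gives

$$k_j(1)-\Big(1-\frac1\Lambda\Big)k_j(0)-\frac1\Lambda k_j(\Lambda)\longrightarrow\frac{\Lambda-1}2=C_0+\frac12 .$$

On the other hand, $k_j(0)$ and $k_j(\Lambda)$ are at least $\kappa(a_j)/p(z_j)$. By (23) and the second limit, $k_j(1)\le\kappa(b_j)/p(z_j)+C_0+o(1)$. So the expression above is at most $C_0+o(1)$. This contradiction proves (24). We take $J$ so small that (23) holds for $x\in J$ and $y\le|J|$.

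### Integrating over a gap

Let $\Gamma(a,b)$ be the "tent" over $(a,b)$, made of two segments of slopes $\pm1$. By (21) and Fubini's theorem, for every real $x$,

$$\int_0^\ell|g(x+it)|\,dt\le\ell\,|g(x+i\ell)|+D(x+i\ell). \tag{25}$$

Also $|g(x\pm t+it)-g(x+it)|\le Cp(x+it)/t$. Hence

$$\int_{\Gamma(a,b)}|g|\,|dz|\le C\sum_{x=a,b}\big[\ell\,|g(x+i\ell)|+D(x+i\ell)\big]<\infty .$$

Suppose now that $a,b\in J$ satisfy the hypothesis of (24), and write $p_0=p(a+i\ell)$. On the segment from $a+i\ell$ to $b+i\ell$ we have $|\operatorname{Im}g|\le Cp_0/\ell$ and $|g'|\le Cp_0/\ell^2$. The mean of $\operatorname{Re}g$ over this segment is $[D(b+i\ell)-D(a+i\ell)]/\ell$, which is $O(p_0/\ell)$ by (23). So $|g|\le Cp_0/\ell$ on the segment. With (23) and (24) we conclude that

$$\int_{\Gamma(a,b)}|g|\,|dz|\le C\mu((a,b)). \tag{26}$$

The right side is summable over disjoint intervals. We exploit this through the following fact, which does not involve $E_*$. It is modelled on the proof that Widom's condition makes an equilibrium measure absolutely continuous [15].

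**(R)** *Let $X\subset\mathbb R$ be compact, and let $\kappa$ be monotone on $X$. Suppose that the sum of $\int_{\Gamma(a,b)}|g||dz|$ over the bounded gaps $(a,b)$ of $X$ is finite. Then $\kappa$ and $\operatorname{Im}\varphi$ map Lebesgue null subsets of $X$ to null sets.*

We may assume that $x_-=\min X<x_+=\max X$. Consider the Jordan domain

$$\Omega=\{x_-<x<x_+,\ \operatorname{dist}(x,X)<y<x_+-x_-\}.$$

Its boundary is rectifiable, and $\varphi$ has bounded variation on it. On the tents this is the hypothesis. On the vertical sides it follows from (25), and on the top it is clear. On $X$, both the real and the imaginary part of $\varphi$ are monotone.

We now use two theorems of F. and M. Riesz [16]. A function analytic in the disc, continuous on its closure and of bounded variation on the circle is absolutely continuous on the circle. A conformal map of the disc onto a domain bounded by a rectifiable Jordan curve preserves null subsets of the boundary in both directions. Composing $\varphi$ with such a map proves (R).

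### The edges

Take rational $x_1<x_2<x_3$ in $J$, and put

$$m(x)=\min_{[x,x_3]}\kappa,\qquad X=\{x\in[x_1,x_2]:\kappa(x)=m(x)\}.$$

The function $m$ is continuous and non-decreasing, and it is constant on each gap of $X$. So $\kappa$ is monotone on $X$, and $\kappa(a)=\kappa(b)$ for each gap $(a,b)$. All but finitely many gaps have $a+\Lambda(b-a)\le x_3$, and so satisfy the hypothesis of (24). By (26), statement (R) applies to $X$.

At almost every $x\in X$, the function $m$ has a finite derivative and $g$ has a finite non-tangential limit $g(x)$. By (R), the remaining points of $X$ are mapped by $\kappa$ to a null set. So are the points of $X$ where $m'=0$. We discard these values of $h$.

Let $x\in X$ be a point whose value $h=\kappa(x)$ has not been discarded. Then $0<m'(x)<\infty$. For each $\varepsilon>0$, as $t\to0$,

$$\kappa(x+t)\le\kappa(x+t+i\varepsilon|t|)=h+t\operatorname{Re}g(x)+\varepsilon|t|\,|\operatorname{Im}g(x)|+o(t).$$

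Since $m\le\kappa$ and $\varepsilon$ is arbitrary,

$$h+t\,m'(x)+o(t)\le\kappa(x+t)\le h+t\operatorname{Re}g(x)+o(t).$$

This holds for both signs of $t$. Hence $\operatorname{Re}g(x)=m'(x)$, and $\kappa'(x)$ exists and equals this positive number.

Any edge in $J$ with $\kappa>h$ on its right belongs to one of the countably many sets $X$. Countably many intervals $J$ cover the regular energies. The other points of $\Sigma$ contribute countably many values of $h$. Off $\Sigma$, the function $\kappa$ is smooth with $\kappa''<0$, so it has finitely many critical values. Finally, edges with $\kappa>h$ on their left are treated by reflecting $P$. This proves (A).

## 4. Other Exponents in the One Way Limit

In the one way limit $\mu=P$, and nothing like (8) need hold. We will construct a Cantor distribution whose potential, on its support, is an increasing affine function of its distribution function.

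The starting point is a real Julia set, whose complex potential maps the half plane onto a self-similar comb [15]. We shear the comb. The method is akin to the stretching and wringing of polynomials by Branner and Hubbard [17].

Let $a>2$ and $q(z)=z^2-a$. Let $b<a$ be the positive fixed point of $q$. The maps

$$f_+(z)=\sqrt{a+z},\qquad f_-(z)=-\sqrt{a-z}$$

are univalent on the domain $\mathcal O$ obtained by removing the real rays $|x|\ge a$ from the plane. They map $\mathcal O$ into itself and the upper half plane into itself. They send $[-b,b]$ increasingly onto two disjoint subintervals.

We use the following classical facts [18]. The Cantor set generated by these maps is the Julia set of $q$. Let $\mu_0$ give mass $2^{-n}$ to each interval of the $n$th generation. Its potential is

$$\kappa_0(z)=\lim_{n\to\infty}2^{-n}\log^+|q^{\circ n}(z)|.$$

This function is continuous, even and non-negative, and it vanishes exactly on the Julia set. In particular $\kappa_0\circ f_\pm=\kappa_0/2$.

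Let $\varphi_0(z)=\int\log(z-E)\,d\mu_0(E)$. For $k\ge0$ put

$$\Phi=\varphi_0-k\operatorname{Im}\varphi_0 .$$

In the upper half plane,

$$\Phi\circ f_\pm=\tfrac12\Phi+\text{const},\qquad\frac{\bar\partial\Phi}{\partial\Phi}=\frac{-ik}{2+ik}\,\frac{\overline{\varphi_0'}}{\varphi_0'} . \tag{27}$$

The last ratio has constant modulus smaller than 1. Extend it to the lower half plane by reflection. By the measurable Riemann mapping theorem [19], it is the Beltrami coefficient of a unique quasiconformal homeomorphism $\Psi$ of the plane fixing 0 and 1. By uniqueness, $\Psi$ commutes with complex conjugation. It is therefore increasing on the real axis and preserves the upper half plane.

Let $Q$ be the image of $\mu_0$ under $\Psi$. The function $\Phi\circ\Psi^{-1}$ is analytic in the upper half plane. Its imaginary part is bounded, with boundary values $\pi Q((x,\infty))$. It therefore differs from $\int\log(z-E)\,dQ(E)$ by a real constant. Taking real parts and letting $z$ tend vertically to the axis, we get

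$$\int\log|x-E|\,dQ(E)=\text{const}+\pi k\,Q((-\infty,x])+\kappa_0(\Psi^{-1}x). \tag{28}$$

### The scaling of $Q$

By (27), the Beltrami coefficient is invariant under $f_\pm$. So the maps $\hat f_\pm=\Psi\circ f_\pm\circ\Psi^{-1}$ are conformal on $\Psi(\mathcal O)$. For a sequence $\omega$ of signs, the intervals

$$I_n(\omega)=\hat f_{\omega_1}\circ\dots\circ\hat f_{\omega_n}\big(\Psi([-b,b])\big)$$

have $Q$-mass $2^{-n}$ and shrink to a point $x(\omega)$.

By Koebe's theorem, these compositions have uniformly bounded distortion on $\Psi([-b,b])$. Thus the gap between the two children of $I_n$ has length comparable to $|I_n|$. The chain rule and the ergodic theorem then give, for almost every sequence of independent fair signs,

$$-\frac1n\log|I_n(\omega)|\longrightarrow\chi(a,k):=-\int\log\hat f'_{\omega_1}\big(x(\omega_2,\omega_3,\dots)\big)\,d\omega . \tag{29}$$

The function $\chi$ is continuous. Indeed, the Beltrami coefficient (27) depends continuously on $(a,k)$ at each non-real point. Hence $\Psi$ depends continuously on $(a,k)$, locally uniformly in the plane [19]. The same then holds for $x(\omega)$, for the conformal maps $\hat f_\pm$, and for their derivatives.

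At $k=0$ the map $\Psi$ is the identity, and $f_\pm'=1/(2|f_\pm|)$. This gives the familiar value

$$\chi(a,0)=\log2+\kappa_0(0).$$

It tends to $\log2$ as $a\downarrow2$, since the escape time of the orbit of 0 diverges. It tends to infinity with $a$, since $\kappa_0(0)\ge\frac12\log(a-b)$. Given $\nu\in(0,1)$, the intermediate value theorem therefore lets us choose a small $k>0$, and then $a$, such that

$$\chi(a,k)=\frac{\log2}\nu . \tag{30}$$

### The distribution of site energies

Choose $d$ with $d+\operatorname{supp}Q\subset(0,\infty)$. Let $P$ be the law of $\pm\sqrt{x+d}$, where $x$ has law $Q$ and the sign is fair and independent. By (28), for $E\ge0$,

$$\kappa(E)=h_-+\pi k\,P([0,E])+\tfrac12\kappa_0\big(\Psi^{-1}(E^2-d)\big).$$

The last term is non-negative and vanishes exactly on $\operatorname{supp}P$. So the constant $h_-$ is $\min\kappa$, and $h_+=h_-+\pi k/2$.

For $h_-<h<h_+$, the edge $E_c=E_c(h)$ is the largest solution of $\pi kP([0,E])=h-h_-$. On the right wing we obtain the exact formula

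$$L(E)=\frac1{\pi k\,P([E_c,E])}. \tag{31}$$

The change of variable $x=E^2-d$ is smooth and invertible near $E_c$, so we may work with $x$ and $Q$. The edge becomes $x(\omega)$, where the numbers $(1+\omega_n)/2$ are the binary digits of $(h-h_-)/(h_+-h_-)$. We take the expansion with infinitely many zeros.

Whenever $\omega_{n+1}=-1$, the gap between the children of $I_n(\omega)$ lies to the right of $x(\omega)$. By (31), $L$ takes the same value at the two ends of this gap. Their distances from $x(\omega)$ have a ratio bounded away from 1. Hence $(E-E_c)L(E)$ has no finite non-zero limit, and (6) fails for every $h\in(h_-,h_+)$.

Now let $x>x(\omega)$ lie in $\operatorname{supp}Q$, and let $n$ be the last index with $x\in I_n(\omega)$. Then $x-x(\omega)$ is comparable to $|I_n(\omega)|$. Let $n'>n+1$ be the next index with $\omega_{n'}=-1$. The right child of $I_{n'-1}(\omega)$ lies between $x(\omega)$ and $x$. Therefore

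$$2^{-n'}\le Q([x(\omega),x])\le2^{-n}.$$

For almost every $\omega$ we have $n'/n\to1$, by the Borel–Cantelli lemma. Lebesgue measure in $h$ corresponds to independent fair signs. Thus (29), (30) and (31) give (7) for almost every $h$. This proves (B).

## 5. Sign Model and Infinitely Many Contours

We return to two way hopping and take $P$ as in (5). Martinelli and Micheli [12], using [11], proved that $\mu$ is purely singular when $r$ is sufficiently large. Fix such an $r>2$. The set $\Sigma$ consists of $[r-2,r+2]$ and its mirror image.

The function $\kappa$ is monotone on no non-degenerate interval $X\subset\Sigma$. Otherwise (R), applied to a closed interval with no gaps at all, would show that $\operatorname{Im}\varphi$ maps null subsets of $X$ to null sets. Then $\mu$ would be absolutely continuous on $X$. This is impossible, since $\mu$ is singular and $\mu(X)>0$.

Next we check that the range of $h$ in (C) is not empty. The set $\Sigma$ has logarithmic capacity $\sqrt{2r}$. By (3), the average of $\kappa$ against the equilibrium measure of $\Sigma$ is therefore $\frac12\log2r$. At $E=r+2$, the solution of $\tilde H\psi=E\psi$ with $\psi_0=\psi_1=1$ satisfies $\psi_{n+1}/\psi_n\ge E-w_n-1\ge1$ for $n\ge1$. Thus

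$$\min\kappa\le\tfrac12\log2r<\tfrac12\log(2r+1)\le\kappa(r+2).$$

Let $\mathcal I=(\min\kappa,\kappa(r+2))$. The function $\kappa$ is even, concave between the two bands, and increasing beyond $r+2$. Hence $E_c(h)\in[r-2,r+2]$ for $h\in\mathcal I$.

Put $m(x)=\min_{[x,\infty)}\kappa$. For $h\in\mathcal I$ the set $m^{-1}(h)$ is a compact interval $[a,b]$, with

$$a=\lim_{h'\uparrow h}E_c(h'),\qquad b=E_c(h)=\lim_{h'\downarrow h}E_c(h').$$

In particular $[a,b]\subset\Sigma$. We call it a *plateau* if $a<b$.

The heights of the plateaus are dense in $\mathcal I$. Otherwise $m$ would be strictly increasing on a subinterval of $\Sigma$, and $\kappa=m$ would be monotone there. The plateaus are disjoint, so for each integer $j\ge1$ only finitely many have length at least $1/j$. The heights of the shorter ones are still dense.

Take a plateau $[a,b]$ of height $h_0$ and length less than $1/j$. We approach $h_0$ from each side.

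As $h\uparrow h_0$, we have $b-E_c(h)\to b-a>0$, while $L(b)=1/(h_0-h)\to\infty$. So for all $h$ in an open interval just below $h_0$,

$$0<b-E_c(h)<1/j,\qquad L(b)>\Theta\big(b-E_c(h)\big). \tag{32}$$

Since $\kappa$ is not constant on $[a,b]$, there is $e\in(a,b)$ with $\kappa(e)>h_0$. So for all $h$ in an open interval just above $h_0$,

$$E_c(h)-1/j<e<b<E_c(h),\qquad\kappa(e)>h>\kappa(b). \tag{33}$$

Let $\mathcal U_j$ be the union of the intervals of the first kind, over all plateaus shorter than $1/j$. Let $\mathcal V_j$ be the union of those of the second kind. Both sets are open and dense in $\mathcal I$. By Baire's theorem, $\bigcap_j(\mathcal U_j\cap\mathcal V_j)$ is a dense $G_\delta$. Category arguments of this kind for nowhere monotone functions are classical [20].

Let $h$ belong to this set. Then (32) gives the first assertion of (C). For example, with $\Theta(t)=e^{1/t}$ the length $L(E)$ is bounded by no power of $1/(E-E_c)$.

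By (33), points with $\kappa>h$ and points with $\kappa<h$ both accumulate at $E_c$ from the left. Now $\kappa(x+iy)$ increases strictly to infinity with $|y|$. So a closed contour of the curve $\kappa(z)=h$ lies over each component of $\{x\in\mathbb R:\kappa(x)<h\}$. The curve does not meet the vertical line through a point where $\kappa>h$. There are therefore infinitely many disjoint contours, and by continuity of $\kappa$ they shrink to $E_c$. This proves (C).

## 6. Conclusion

For two way hopping, the divergence that BZ found for one impurity holds for every bounded non-degenerate distribution of independent impurities, at every edge, for almost every $h$. No smoothness of the density of states is needed. Its place is taken by inequality (8).

The two examples mark the limits of this result. In the one way limit, where the conjecture arose, the typical exponent can be any number in $(0,1)$. In the two way sign model at strong disorder, the conjecture is true for almost every $h$ and false for a dense $G_\delta$ set of $h$ in an interval.

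We have not treated unbounded distributions. We also do not know whether the number of contours in the sign model is finite for almost every $h$.
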